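\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ESL}{\mathrm{ESL}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\PNEXP}{\mathrm{P}^{\mathrm{NEXP}}}
\newcommand{\Ags}{\mathit{Ags}}
\newcommand{\Acts}{\mathit{Acts}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\mathbin{U}}
\newcommand{\lid}[2]{\mathtt{e}_{#1}(#2)}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\fo}{\mathrm{fo}}
\newcommand{\Some}{\mathsf{Some}}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\vx}[1]{\mathtt{#1}}

\title{A Trichotomy for Model Checking Epistemic Strategy Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

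\begin{document}
\maketitle

\begin{abstract}
The paper classifies the complexity of model checking for fragments of the epistemic strategy logic ESL of Huang and van der Meyden, with memoryless strategies and observational knowledge. It covers every fragment obtained by restricting the nesting of quantifiers and temporal operators to a downward closed set of words. For each of the four standard classes of strategies, every such fragment is PSPACE-complete, $\PNEXP$-complete or EXPSPACE-complete, and seven explicit obstructions determine which. The upper bounds hold for every class of strategies recognizable in polynomial time.
\end{abstract}

\section{Introduction}

A specification of a multi-agent system may need to name a strategy or a state, and then follow over time what the agents know about it. The epistemic strategy logic $\ESL$ of Huang and van der Meyden \cite{HvdMsr,HvdMtocl} supports this by placing strategies in the global state and adding quantifiers over global states to CTL$^*$ with knowledge. For memoryless strategies and observational knowledge, they proved that model checking $\ESL$ is EXPSPACE-complete. They also found two PSPACE-complete fragments. One allows only the temporal operators of CTL \cite{HvdMsr}, and the other has no variables \cite{HvdMkr,HvdMtocl}.

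These results leave a large gap. A formula with a single quantifier and a linear time goal may lie outside both fragments, and the only bound they then supply is exponential space. They do not say which combinations of quantifiers and temporal operators are responsible for this cost, or whether intermediate complexities occur.

In the present paper we answer these questions for all fragments defined by nesting. We record the operators along a branch of a formula, from the outside in, writing $\sQ$ for a quantifier and $\sX,\sF,\sU$ for next, eventually and until. A new word starts at each path quantifier or knowledge operator. A fragment is given by a set of permitted words that is closed under deleting letters and weakening $\sU$ to $\sF$. We show that model checking is EXPSPACE-complete if the fragment permits one of
\[ \sQ\sF\sU\sU,\qquad \sF\sQ\sU\sU,\qquad \sQ\sF\sU\sX^*,\qquad \sF\sQ\sU\sX^*, \]
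where a star means that any number of repetitions is permitted. Failing that, it is complete for $\PNEXP$ (polynomial time with an oracle for nondeterministic exponential time) if the fragment permits one of
\[ \sQ\sF\sU,\qquad \sQ\sF\sX^*,\qquad \sQ\sF^*. \]
In all remaining cases it is PSPACE-complete. The upper bounds hold for any class of strategies recognizable in polynomial time. The lower bounds hold for the classes of all, deterministic, uniform, and uniform deterministic strategies. When the fragment admits quantifiers and lets each be replaced by a block of quantifiers, they hold for any class that is never empty.

This extends both halves of the theorem of \cite{HvdMsr}. The PSPACE bound now covers arbitrary CTL$^*$ formulas with knowledge built around quantified subformulas, which may themselves contain an until over until-free formulas of bounded temporal depth. Among the fragments considered, the bound cannot be extended beyond our criterion unless $\mathrm{PSPACE}=\mathrm{NEXP}$. Exponential space is needed already at temporal depth three. Depth two, and the whole until-free language, are $\PNEXP$-complete.

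\subsection{An extended temporal epistemic logic}

We recall the definitions of \cite{HvdMsr,HvdMtocl}. Let $J$ be a finite set of indices. Formulas are given by
\[ \phi ::= p \mid \neg\phi \mid \phi\lor\phi \mid A\phi \mid \nxt\phi \mid \Diamond\phi \mid \phi\until\phi \mid \exists x.\phi \mid \lid{i}{x} \mid D_G\phi \mid C_G\phi, \]
where $p$ is a proposition, $x$ is a variable, $i\in J$ and $G\subseteq J$. We make $\Diamond$ primitive in order to distinguish it from general uses of until. We require $G\neq\emptyset$ in $C_G$, which loses nothing, since $C_\emptyset\phi$ means $\phi$ in \cite{HvdMsr}. We use the usual Boolean abbreviations, as well as $\Box=\neg\Diamond\neg$, $\forall x=\neg\exists x\neg$ and $K_i=D_{\{i\}}$.

A \emph{global state} $g$ has a component $g_i$ for each $i\in J$. A \emph{run} $r$ is an infinite sequence of global states, and a \emph{point} is a pair $(r,m)$ with $m\in\mathbb N$. An \emph{interpreted system} consists of a set of runs and a valuation of the propositions at their points. A \emph{context} $\Gamma$ maps variables to global states that occur in the system. At a point $(r,m)$, the Boolean and linear time operators have their usual meanings along $r$, with $\Diamond$ and $\until$ including the present. The other clauses, relative to $\Gamma$, are as follows.
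\begin{itemize}
\item $A\phi$ holds if $\phi$ holds at $(r',m)$ for every run $r'$ that agrees with $r$ up to time $m$.
\item $\exists x.\phi$ holds if $\phi$ holds at $(r,m)$ under $\Gamma[g/x]$ for some $g$ occurring in the system.
\item $\lid{i}{x}$ holds if $r(m)_i=\Gamma(x)_i$.
\item $D_G\phi$ holds if $\phi$ holds at every point whose global state agrees with $r(m)$ on all indices in $G$. In particular, $D_\emptyset$ ranges over all points.
\item $C_G\phi$ holds if $\phi$ holds at every point reachable from $(r,m)$ by finitely many steps, each between two points whose global states agree on some index in $G$.
\end{itemize}

\subsection{Strategic Environments}

An \emph{environment} for agents $\Ags$ is a tuple $E=\langle S,I,\Acts,\to,\{O_i\}_{i\in\Ags},\pi\rangle$. It has states $S$, initial states $I\subseteq S$, a nonempty set of joint actions $\Acts=\prod_i\Acts_i$, transitions ${\to}\subseteq S\times\Acts\times S$, observation functions $O_i$ on $S$, and a valuation $\pi$ of the propositions on $S$. Every state has a successor under every joint action. All environments in this paper are finite and given explicitly.

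A \emph{strategy} $\alpha_i$ for agent $i$ maps each state to a nonempty subset of $\Acts_i$. It is \emph{deterministic} if these sets are singletons, and \emph{uniform} if $\alpha_i(s)$ depends only on $O_i(s)$. A \emph{class} $\Sigma$ assigns to each $E$ a set $\Sigma(E)$ of joint strategies $\alpha=\langle\alpha_i\rangle_{i\in\Ags}$. It is \emph{PTIME-presented} if $\alpha\in\Sigma(E)$ can be decided in polynomial time. The four \emph{standard} classes consist of the joint strategies whose components are, respectively, arbitrary, deterministic, uniform, or both uniform and deterministic.

Write $s\to_\alpha t$ if $(s,a,t)\in{\to}$ for some $a$ with $a_i\in\alpha_i(s)$ for all $i$. Let $S_\alpha$ be the set of states reachable from $I$ under $\to_\alpha$. An \emph{$\alpha$-path} is an infinite $\to_\alpha$-path $\rho=\rho_0\rho_1\ldots$ in $S_\alpha$. The \emph{strategy space} $\mathcal I(E,\Sigma)$ has the runs $m\mapsto(\rho_m,\alpha)$, where $\alpha\in\Sigma(E)$ and $\rho$ is an $\alpha$-path starting in $I$. Its indices are $J=\{e\}\cup\Ags\cup\{\sigma(i): i\in\Ags\}$. The global state $(s,\alpha)$ has component $s$ at $e$, component $O_i(s)$ at $i$, and component $\alpha_i$ at $\sigma(i)$. It satisfies the propositions in $\pi(s)$. Thus the set of global states that occur is
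\[ V=\{(s,\alpha):\alpha\in\Sigma(E),\ s\in S_\alpha\}. \]
The logic $\ESL$ is the language above, interpreted in strategy spaces.

\subsection{Nesting Patterns}

Call a formula \emph{basic} if it has one of the forms $p$, $\lid{i}{x}$, $A\phi$, $D_G\phi$ or $C_G\phi$. The \emph{skeleton} of a formula is its syntax tree, cut off so that the maximal basic subformulas are leaves. In a skeleton we label the nodes for $\exists x,\nxt,\Diamond,\until$ by $\sQ,\sX,\sF,\sU$, respectively. Leaves and Boolean nodes carry no label. A \emph{nesting word} of $\phi$ is the word read from the root to a leaf in the skeleton of some subformula of $\phi$, possibly $\phi$ itself. Note that $\forall x$ also contributes $\sQ$, and $\Box$ contributes $\sF$.

Write $u\sqsubseteq v$ if $u$ can be obtained from $v$ by deleting letters and replacing some occurrences of $\sU$ by $\sF$. A \emph{pattern} is a nonempty set $L\subseteq\{\sQ,\sX,\sF,\sU\}^*$ that is downward closed under $\sqsubseteq$. The fragment $\ESL[L]$ consists of the formulas all of whose nesting words are in $L$. By Higman's lemma $L$ is regular, so the fragment is recognizable in polynomial time. The \emph{temporal depth} of a formula is the largest number of letters other than $\sQ$ in one of its nesting words. Neither patterns nor temporal depth restrict the nesting of $A$, $D_G$ and $C_G$.

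\section{Applications}

For $d\geq0$, let $P_d$ be the pattern consisting of the words $v$ such that $\sQ\sF\sU\not\sqsubseteq v$, and $\sQ\sF u\not\sqsubseteq v$ for all $u\in\{\sX,\sF\}^{d+1}$. This restricts only the arguments of a $\Diamond$ or $\until$ that lies below a quantifier of the same skeleton. Their skeletons must have no until and at most $d$ nested temporal operators. Both the CTL-based fragment and the variable-free fragment are contained in $\ESL[P_0]$. We will see that each $\ESL[P_d]$ can be model checked in polynomial space. The following examples show what is gained.

A main motivation for the quantifiers in \cite{HvdMsr} is the statement that a group $H$ has a strategy that is commonly known in $G$ to achieve a goal $\phi$. It is written
\[ \exists x.\,C_G(\lid{\sigma(H)}{x}\Rightarrow\phi), \]
where $\lid{\sigma(H)}{x}$ abbreviates $\bigwedge_{i\in H}\lid{\sigma(i)}{x}$. For a general linear time goal $\phi$, this formula is in neither of the two earlier fragments, but it is in $\ESL[P_0]$.

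One may want the goal to be achieved only on fair runs. The formula
\[ \nm{fair}=\forall y.\bigl(\Box\Diamond\,\neg A\neg\nxt\lid{e}{y}\ \Rightarrow\ \Box\Diamond\,\lid{e}{y}\bigr) \]
says that every state that is infinitely often a possible successor is visited infinitely often. Here a quantifier is applied to a property of the whole run, with nesting word $\sQ\sF\sF$. Replacing the goal above by $\nm{fair}\Rightarrow\phi$ gives a formula of $\ESL[P_1]$.

Quantifiers may also occur between temporal operators. Suppose that $i$ is an attacker, $j$ a merchant and $k$ an auditor. The formula
\[ \Box\Bigl(\vx{start}\Rightarrow\forall x.\bigl((\neg K_i\neg\lid{\sigma(j)}{x})\until(\vx{done}\lor K_k\neg\lid{\sigma(j)}{x})\bigr)\Bigr) \]
says that, from the start of each session, the attacker cannot exclude a strategy of the merchant until the session ends or the auditor can exclude that strategy. Its longest nesting word is $\sF\sQ\sU$, so it too is in $\ESL[P_0]$.

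\section{Model Checking}

Fix a pattern $L$ and a class $\Sigma$. The problem $\MC(L,\Sigma)$ takes an environment $E$, a formula $\phi\in\ESL[L]$ and a context $\Gamma$ for its free variables. It asks whether $\phi$ holds under $\Gamma$ at time $0$ of every run of $\mathcal I(E,\Sigma)$. Hardness refers to polynomial time many-one reductions.

Expanding each quantifier into a disjunction over $V$ produces a formula of exponential size, whose shortest counterexample may have doubly exponential length. Whether one can do better depends on the following two conditions, of which the second implies the first.
\begin{description}
\item[(H1)] $L$ contains $\sQ\sF\sU$, or includes one of the sets $\sQ\sF\sX^*$ and $\sQ\sF^*$.
\item[(H2)] $L$ contains $\sQ\sF\sU\sU$ or $\sF\sQ\sU\sU$, or includes one of the sets $\sQ\sF\sU\sX^*$ and $\sF\sQ\sU\sX^*$.
\end{description}

\begin{theorem}\label{thm:main}
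Let $L$ be a pattern and let $\Sigma$ be a standard class. Then $\MC(L,\Sigma)$ is
\begin{enumerate}
\item[(a)] PSPACE-complete if (H1) fails;
\item[(b)] $\PNEXP$-complete if (H1) holds and (H2) fails;
\item[(c)] EXPSPACE-complete if (H2) holds.
\end{enumerate}
The upper bounds hold for every PTIME-presented class. The lower bounds hold for environments with two fully informed agents and sentences with at most two variables.
\end{theorem}

\begin{theorem}\label{thm:any}
Suppose that the pattern $L$ contains $\sQ$ and is closed under replacing an occurrence of $\sQ$ by $\sQ\sQ$. Then (a)--(c) hold for every PTIME-presented class $\Sigma$ such that $\Sigma(E)\neq\emptyset$ for all $E$.
\end{theorem}

Checking (H1) and (H2) gives the following special cases.

\begin{corollary}
For every class $\Sigma$ as in Theorem~\ref{thm:any}, model checking each fragment below is complete for the complexity class shown.
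\begin{center}\upshape
\begin{tabular}{ll}
\hline
$\ESL[P_d]$, for any fixed $d$ & PSPACE\\
temporal depth at most $1$ & PSPACE\\
no $\until$, and any fixed bound on temporal depth & PSPACE\\
\hline
temporal depth at most $2$ & $\PNEXP$\\
no $\until$, with or without $\nxt$ & $\PNEXP$\\
at most one $\sU$ in each nesting word, and no $\nxt$ & $\PNEXP$\\
\hline
temporal depth at most $3$, with or without $\nxt$ & EXPSPACE\\
at most one $\sU$ in each nesting word & EXPSPACE\\
\hline
\end{tabular}
\end{center}
\end{corollary}

Every pattern in case (a) is contained in some $P_d$. Hence, for a standard class and unless $\mathrm{PSPACE}=\mathrm{NEXP}$, the problem $\MC(L,\Sigma)$ is in PSPACE exactly when $L\subseteq P_d$ for some $d$.

The upper bound in (c) is the result of \cite{HvdMsr,HvdMtocl} that model checking all of $\ESL$ is in EXPSPACE for every PTIME-presented class. We prove the other two upper bounds first, and then the three lower bounds.

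\subsection{Paths and instances}

The words ``polynomial'' and ``exponential'' refer to the size of the input, the latter meaning $2$ raised to a polynomial. The polynomials may depend on $L$ and $\Sigma$. We regard a context as a partial map from the variables of the input formula to $V$, defined on the free variables of the subformula being evaluated. Elements of $V$ and contexts have polynomial size, and membership in $V$ is decidable in polynomial time.

By induction on formulas, truth at a point depends only on the context, the joint strategy $\alpha$, and the $\alpha$-path that the run follows from that point on. Every $\alpha$-path with $\alpha\in\Sigma(E)$ arises in this way. For a basic formula, truth depends only on the context and the current global state. In particular, $A\psi$ fails at $(s,\alpha)$ iff $\psi$ fails on some $\alpha$-path from $s$.

We have $D_G\psi\equiv D_GA\psi$ and $C_G\psi\equiv C_GA\psi$, and prefixing the input formula with $A$ does not change the answer. These changes stay within $\ESL[L]$. For the upper bounds we therefore assume that the input formula, and the argument of every knowledge operator, begin with $A$.

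Fix a subformula $A\psi$, a context $\Gamma$ and $(s,\alpha)\in V$, and put $m=|\psi|$. An \emph{instance} of a node of the skeleton of $\psi$ is that node together with a context obtained from $\Gamma$ by assigning elements of $V$ to the variables quantified strictly above the node. There are at most exponentially many instances, and a node with no $\sQ$ strictly above it has just one. An instance has a truth value at each position of each $\alpha$-path. We use two elementary facts about linear time logic, in which $\Diamond\chi$ is treated as $\nm{true}\until\chi$.

\medskip\noindent\emph{First occurrences.} For a sequence $w$ over a finite set, let $\fo(w)$ list its distinct entries in order of first occurrence (cf.\ \cite{KS}). Suppose that the truth values of $\chi_1$ and $\chi_2$ at each position $j$ are functions of a value $w_j$. Then
\begin{equation}\label{eq:fo}
\parbox{0.85\textwidth}{$\chi_1\until\chi_2$ holds at $j$ iff some entry of $\fo(w_jw_{j+1}\ldots)$ satisfies $\chi_2\lor\neg\chi_1$, and the first such entry satisfies $\chi_2$.}
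\end{equation}

\noindent\emph{Labellings.} Suppose that instances are marked true or false at the positions of a path. The marks are \emph{locally consistent} if they obey the clauses for $\neg$, $\lor$, $\exists x$ and $\nxt$, and the law
$\chi_1\until\chi_2\equiv\chi_2\lor(\chi_1\land\nxt(\chi_1\until\chi_2))$.
They are \emph{fulfilling} if, whenever an until is marked true, its right argument is marked true then or later. If the marks for a node are locally consistent and fulfilling, and those for its children are correct, then those for the node are correct \cite{SC}. Indeed, a true until is marked true by backward induction from its witness. An until that is marked true stays so marked, with its left argument true, until its right argument first holds.

\subsection{The PSPACE upper bound}

\begin{proposition}\label{prop:pspace}
If (H1) fails and $\Sigma$ is PTIME-presented, then $\MC(L,\Sigma)$ is in PSPACE.
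\end{proposition}

\begin{proof}
We evaluate basic formulas recursively. It suffices to evaluate each in polynomial space with an oracle for its proper basic subformulas, because the recursion has linear depth and the same space bound applies at every level. The input formula is then tested at each $(s,\alpha)\in V$ with $s\in I$.

Atoms are immediate. For $D_G$ we enumerate $V$. For $C_G$ we also decide reachability in a graph on $V$, using Savitch's algorithm. It remains to decide whether $\psi$ fails on some $\alpha$-path from $s$. The idea is to replace the exponentially many instances below a quantifier by one short summary of the future, which serves for all contexts.

Choose $c\geq1$ such that $\sQ\sF\sX^c$ and $\sQ\sF^c$ are not in $L$, and put $d=2c$. Recall that $\sQ\sF\sU\notin L$. So if an $\sF$- or $\sU$-node lies below a $\sQ$-node, then each branch strictly below it contains no $\sU$ and at most $d$ letters $\sX,\sF$.

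\medskip\noindent\emph{Summaries.} For an $\alpha$-path $\rho$ and a position $j$, define
\begin{align}
t_0(j)&=\rho_j, \qquad t_{k+1}(j)=\bigl(t_k(j),\ t_k(j+1),\ \mathrm{set}(u_k(j))\bigr),\label{eq:t}\\
u_k(j)&=\fo\bigl(t_k(j)\,t_k(j+1)\ldots\bigr),\label{eq:u}
\end{align}
where $\mathrm{set}$ forgets the order of a list. Let $n_k$ be the number of values that $t_k$ takes along $\rho$. As $j$ increases, the sets $\mathrm{set}(u_k(j))$ form a decreasing chain of nonempty sets, so there are at most $n_k$ of them. Hence $n_{k+1}\leq n_k^3$, and $n_k\leq|S|^{3^k}$. Each of $u_k(j)$ and $t_{k+1}(j)$ consists of at most $n_k+2$ values of $t_k$. Since $d$ is constant, the sizes of all $t_k(j)$ and $u_k(j)$ with $k\leq d$ are bounded by a polynomial that does not depend on $\rho$.

Suppose that the skeleton of $\chi$ has no $\sU$, and has at most $k\leq d$ letters $\sX,\sF$ on each branch. Then the truth of $\chi$ at $j$, under any given context, can be computed from $t_k(j)$ in polynomial space. Boolean connectives are handled recursively, and quantifiers by enumerating $V$. At a leaf we extract $\rho_j$ by taking first components, and call the oracle. For $\nxt\chi'$ we evaluate $\chi'$ on the second component. For $\Diamond\chi'$ we evaluate $\chi'$ on each member of the third.

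Now let $\theta$ be a topmost $\sQ$-node of the skeleton of $\psi$. Its truth at $j$ can be computed in polynomial space from $u_d(j),\ldots,u_d(j+m)$. We descend through Boolean, $\sQ$- and $\sX$-nodes, keeping count of the number $i\leq m$ of $\sX$-nodes passed. At a leaf we extract $\rho_{j+i}$ from the head of $u_d(j+i)$. At the first $\sF$- or $\sU$-node we apply (\ref{eq:fo}) to $u_d(j+i)$, evaluating the arguments on its entries as in the preceding paragraph.

\medskip\noindent\emph{Guessing a path with its summaries.} We guess, position by position, a state $\rho_j$ and nonempty repetition-free lists $u_0(j),\ldots,u_d(j)$. Their entries are nested tuples and sets over $S_\alpha$ of the shape given by (\ref{eq:t}), within the size bound. We take $t_k(j)$ to be the head of $u_k(j)$. We check $\rho_0=s$, $\rho_j\to_\alpha\rho_{j+1}$, the equations (\ref{eq:t}) for $t_0,\ldots,t_d$, and
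\begin{equation}\label{eq:local}
u_k(j)=\fo\bigl(t_k(j)\,u_k(j+1)\bigr)\qquad(k\leq d).
\end{equation}
Each entry of $u_k(j)$ also creates an \emph{obligation}: it must equal $t_k(j')$ for some $j'\geq j$.

The true summaries pass these checks and meet these obligations. Conversely, iterating (\ref{eq:local}) gives
$u_k(j)=\fo(t_k(j)\ldots t_k(j'-1)\,u_k(j'))$ for all $j'>j$. If the obligations are met, it follows that $u_k(j)=\fo(t_k(j)\ldots t_k(j'-1))$ for all large $j'$. This is (\ref{eq:u}), so by induction on $k$ the guesses are the true summaries.

At each position we also guess marks for the at most $m$ nodes with no $\sQ$ strictly above them, with $\psi$ marked false at position $0$. Leaves are checked by the oracle, and topmost $\sQ$-nodes by the procedure above. The other marks must be locally consistent, and fulfilment supplies further obligations. Thus all checks and obligations can be satisfied iff $\psi$ fails on an $\alpha$-path from $s$.

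Each check involves at most $m+2$ consecutive positions. Each position has polynomially many obligations, and an obligation that is not met at $j$ is again an obligation at $j+1$. We can therefore use a B\"uchi automaton that stores a window of guesses and the outstanding obligations of one position. When these have all been met, it passes through an accepting state and loads those of the current position, as in \cite{MH}. An obligation that is never met would be loaded at the next such moment and would block all later ones. So the automaton accepts exactly when all checks succeed and all obligations are met. Its states have polynomial size, and its transitions are decidable in polynomial space with the oracle. Savitch's algorithm therefore decides in polynomial space whether it has a reachable accepting cycle.
\end{proof}

\subsection{The $\PNEXP$ upper bound}

We first show that counterexamples of exponential length suffice. There may be doubly exponentially many assignments of truth values to the instances. The point is that only exponentially many of the relevant assignments occur on any one path.

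\begin{lemma}\label{lem:lasso}
Suppose that (H2) fails. If $\psi$ fails on an $\alpha$-path from $s$, then it fails on an $\alpha$-path $uv^\omega$ from $s$ with $|uv|$ at most exponential.
\end{lemma}

\begin{proof}
Choose $c$ such that $\sQ\sF\sU\sX^c$ and $\sF\sQ\sU\sX^c$ are not in $L$. Call a node of the skeleton of $\psi$ \emph{inner} if it has an $\sF$- or $\sU$-node strictly above it, and \emph{deep} if in addition it has a $\sQ$-node strictly above it. Both properties pass to children. The word $w$ strictly above a deep node satisfies $\sQ\sF\sqsubseteq w$ or $\sF\sQ\sqsubseteq w$. Hence each branch strictly below a deep $\sU$-node has no $\sU$ and fewer than $c$ letters $\sX$.

Let $\psi$ fail on $\rho$. The \emph{type} $\tau(j)$ of position $j$ consists of $\rho_j$ and the truth values at $j$ of all instances of inner nodes.

\medskip\noindent\emph{Counting types.} Let $M$ be the number of instances. An instance of an $\sF$-node, once false, remains false. So the positions of $\rho$ split into at most $M+1$ intervals, called \emph{phases}, on each of which all instances of $\sF$-nodes are constant. Put
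\[ a(j)=(\text{the phase of }j,\ \rho_j),\qquad b(j)=(a(j),\ldots,a(j+c)). \]
An argument of a deep $\sU$-node is built from leaves and $\sF$-nodes using Boolean connectives, quantifiers and fewer than $c$ nested next operators. Along $\rho$, the truth of each of its instances at $j$ is therefore a function of $b(j)$.

Within one phase, $b$ takes at most $B=|S|^{c+1}+c$ values, since only the last $c$ positions of the phase can look beyond it. Let $\ell(j)$ be the result of applying $\fo$ to the sequence $b(j)\,b(j+1)\ldots$, continued only to the end of the phase of $j$. Then $\ell$ takes at most $(M+1)(B+1)^B$ values, and $\ell(j)$ determines $a(j)$.

The value $\ell(j)$ also determines the truth at $j$ of each instance of a deep node $\chi_1\until\chi_2$. If some entry of $\ell(j)$ satisfies $\chi_2\lor\neg\chi_1$, the first such entry decides it. Otherwise the instance has the value that it has at the start of the next phase, or is false if there is no next phase. This depends only on the phase of $j$.

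Every deep node is built from leaves, $\sF$-nodes and deep $\sU$-nodes using Boolean connectives, quantifiers and at most $m$ nested next operators. So $(\ell(j),\ldots,\ell(j+m))$ determines $\rho_j$ and the values at $j$ of all instances of deep nodes. Each remaining inner node has a single instance. The number $T$ of types on $\rho$ thus satisfies
\[ T\leq 2^m\bigl((M+1)(B+1)^B\bigr)^{m+1}. \]
This is exponential, because $M$ is exponential and $B$ is polynomial.

\medskip\noindent\emph{Shortening the path.} Consider the graph on these $T$ types with the edges $\tau(j)\to\tau(j+1)$. Let $m=j_1<\cdots<j_k$ be the positions of the first occurrences of types in $\tau(m)\tau(m+1)\ldots$. Choose $j_{k+1}>j_k$ such that all types occurring from $j_{k+1}$ on are \emph{recurrent}, that is, occur infinitely often.

Define a walk $\tau'$ as follows. It begins with $\tau(0),\ldots,\tau(m)$. For $h=1,\ldots,k$, it then goes from $\tau(j_h)$ to $\tau(j_{h+1})$ along the original segment with its cycles erased. Finally, it repeats forever a nonempty closed walk that visits exactly the recurrent types. These induce a strongly connected subgraph with at least one edge, so there is such a closed walk of length at most $T^2$. The prefix and period of $\tau'$ have total length at most $m+1+2T^2$. Each shortened segment uses only types of the original one, so
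\begin{equation}\label{eq:samefo}
\fo(\tau'(i)\tau'(i+1)\ldots)=\fo(\tau(i)\tau(i+1)\ldots)\qquad\text{for all } i\leq m.
\end{equation}

The state components of $\tau'$ form an $\alpha$-path $\rho'$ from $s$. We claim that $\tau'$ gives the true values of the inner instances on $\rho'$. Leaves are marked correctly, since their values depend only on the state. The marks are locally consistent, since every edge of the graph occurs on $\rho$. For fulfilment, suppose that an until is marked true and that its right argument is never marked true from then on. By local consistency the until stays marked true, so it is true in a recurrent type. This type occurs on $\rho$ after $j_{k+1}$, so the right argument is also true in some recurrent type. But $\tau'$ visits that type infinitely often, a contradiction. This proves the claim.

Finally, consider an instance of a node that is not inner, with $i$ letters $\sX$ strictly above it. We show by induction from the bottom up that it has the same value at position $i$ of $\rho$ and of $\rho'$. For a leaf, this holds because $i\leq m$ and so $\rho_i=\rho'_i$. The children of an $\sF$- or $\sU$-node are inner, so for such a node it follows from the claim, (\ref{eq:fo}) and (\ref{eq:samefo}). For Boolean, $\sQ$- and $\sX$-nodes it follows from the induction hypothesis. Applying this to the root shows that $\psi$ fails on $\rho'$.
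\end{proof}

Counterexamples for an outer formula depend on both the truth and the falsity of its subformulas, so they cannot simply be guessed together. We use the census technique of Hemachandra \cite{Hem}.

\begin{proposition}\label{prop:pnexp}
If (H2) fails and $\Sigma$ is PTIME-presented, then $\MC(L,\Sigma)$ is in $\PNEXP$.
\end{proposition}

\begin{proof}
List the subformulas beginning with $A$ as $A\psi_1,\ldots,A\psi_k=\phi$, each after its own proper subformulas. Let $Z_i$ be the set of pairs of a context and an element of $V$ at which $A\psi_i$ is false. The numbers $|Z_i|$ have polynomially many bits.

Each leaf of the skeleton of $\psi_i$ is an atom, or is $A\psi_h$, $D_GA\psi_h$ or $C_GA\psi_h$ with $h<i$. Given $Z_1,\ldots,Z_{i-1}$, we can thus tabulate all these leaves in exponential time. We can then evaluate $\psi_i$ on a path $uv^\omega$ of exponential size in exponential time, by computing the values of all instances at all positions of $uv$ from the bottom up.

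Consider a nondeterministic exponential time machine that receives the model checking input and binary numbers $z_1,\ldots,z_i$. For each $h\leq i$ it guesses a set $Y_h$ of exactly $z_h$ pairs. For each pair $(\Gamma',(s,\alpha))\in Y_h$ it guesses an $\alpha$-path $uv^\omega$ from $s$ within the bound of Lemma~\ref{lem:lasso}. It checks that $\psi_h$ is false on this path under $\Gamma'$, with the leaves tabulated from $Y_1,\ldots,Y_{h-1}$.

Suppose that $z_h=|Z_h|$ for all $h<i$. In an accepting computation, if $Y_1,\ldots,Y_{h-1}$ are correct then $Y_h\subseteq Z_h$, and for $h<i$ the cardinality forces $Y_h=Z_h$. By induction, acceptance implies $Y_i\subseteq Z_i$. Conversely, Lemma~\ref{lem:lasso} provides the paths for $Z_1,\ldots,Z_{i-1}$ and for any subset of $Z_i$. So the machine accepts iff $z_i\leq|Z_i|$.

Binary search now finds $|Z_1|,\ldots,|Z_k|$ in turn, with polynomially many queries. Given all these numbers, every accepting computation has $Y_k=Z_k$. One last query asks for such a computation in which $Y_k$ contains no pair $(\Gamma,(s,\alpha))$ with $\Gamma$ the input context and $s\in I$. This decides the problem.
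\end{proof}

\subsection{Lower bounds}

Until the proof of Theorem~\ref{thm:any}, let $\Sigma$ be a standard class. All three reductions use the same kind of environment. Let $\mathcal H$ be a finite directed graph with a nonempty vertex set $\Lambda$, in which every vertex has a successor, and let $N\geq1$.

The environment $E(\mathcal H,N)$ has agents $1$ and $2$. Both observe the state and have actions $0$ and $1$. The states are the vertices in $\Lambda$, together with $q_{i,k}$ and $q'_{i,k}$ for $i\in\{1,2\}$ and $1\leq k\leq N$. All states except the $q'_{i,k}$ are initial. On $\Lambda$ the transitions are the edges of $\mathcal H$, whatever the actions. From $q_{i,k}$ the environment moves to $q'_{i,k}$ if agent $i$ plays $1$, and stays put otherwise. Each $q'_{i,k}$ has only a self-loop. We use each state as a proposition that is true only there.

Say that bit $k$ of a strategy $\alpha_i$ is set if $1\in\alpha_i(q_{i,k})$. This is equivalent to $q'_{i,k}\in S_\alpha$. In each standard class the two agents choose their strategies independently, and each can realize every string of $N$ bits. Define
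\[ \nm{cur}_{i,k}=\neg K_{\sigma(i)}\neg q'_{i,k},\qquad
x[k]=\neg D_\emptyset\neg\bigl(\lid{\sigma(1)}{x}\land q'_{1,k}\bigr). \]
The first formula gives bit $k$ of the current strategy of agent $i$. The second gives bit $k$ of the strategy of agent $1$ in $\Gamma(x)$, independently of the current point. Both have only the empty nesting word. We may thus treat $x$ as ranging over $\{0,1\}^N$, and substitute its bits into Boolean formulas. Also put
\[ \Some(\psi)=\neg D_\emptyset\neg\Bigl(\psi\land\bigvee_{a\in\Lambda}a\Bigr). \]
We apply this only to formulas $\psi$ built from vertices and bits of variables by Boolean connectives, linear time operators and quantifiers. For these, $\Some(\psi)$ says that some infinite path of $\mathcal H$ satisfies $\psi$.

\begin{proposition}\label{prop:low1}
$\MC(L,\Sigma)$ is PSPACE-hard for every pattern $L$.
\end{proposition}

\begin{proof}
Take a quantified Boolean formula $\mathcal Q_1b_1\ldots\mathcal Q_Nb_N\,\beta$, and use $E(\mathcal H,N)$ for any fixed $\mathcal H$. Let $i(k)\in\{1,2\}$ have the parity of $k$, and let $\nm{same}_k=\bigwedge_{h<k}(\nm{cur}_{1,h}\Leftrightarrow\nm{cur}_{2,h})$. Put $\phi_N=\beta(\nm{cur}_{i(N),1},\ldots,\nm{cur}_{i(N),N})$ and
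\[ \phi_{k-1}=\begin{cases}
\neg K_{\sigma(i(k-1))}\neg(\nm{same}_k\land\phi_k)&\text{if }\mathcal Q_k=\exists,\\
K_{\sigma(i(k-1))}(\nm{same}_k\Rightarrow\phi_k)&\text{if }\mathcal Q_k=\forall.
\end{cases} \]
The knowledge operator fixes the strategy of $i(k-1)$. The formula $\nm{same}_k$ copies its first $k-1$ bits to the strategy of $i(k)$ and leaves bit $k$ free. By downward induction, $\phi_k$ holds iff $\mathcal Q_{k+1}b_{k+1}\ldots\mathcal Q_Nb_N\,\beta$ is true with $b_1,\ldots,b_k$ read from the current strategy of $i(k)$. So $\phi_0$ holds iff the given formula is true. Its only nesting word is the empty word.
\end{proof}

For the other two reductions we store addressed data on a path. Given a finite set $\Omega$ and $n\geq1$, let $\mathcal B(\Omega,n)$ be the graph with the following vertices and edges, for all $\kappa\in\{0,1\}$, $\delta\in\Omega$ and $v_1,\ldots,v_n\in\{0,1\}$:
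\begin{gather*}
\vx{row}_\kappa\to\vx{cell}_{\kappa,\delta}\to\vx{bit}_{\kappa,1,v_1}\to\cdots\to\vx{bit}_{\kappa,n,v_n}\to\vx{end}_\kappa,\\
\vx{end}_\kappa\to\vx{cell}_{\kappa,\delta},\qquad \vx{end}_\kappa\to\vx{row}_{1-\kappa}.
\end{gather*}
It has $O(n+|\Omega|)$ vertices. The segment of a path from $\vx{cell}_{\kappa,\delta}$ to the next $\vx{end}_\kappa$ is a \emph{block} with colour $\kappa$, content $\delta$ and address $v_1\ldots v_n$. For a tuple $b=(b_1,\ldots,b_n)$ of bits of a variable, put
\[ \nm{ok}(b)=\bigwedge_{\kappa,k}\bigl((\vx{bit}_{\kappa,k,1}\Rightarrow b_k)\land(\vx{bit}_{\kappa,k,0}\Rightarrow\neg b_k)\bigr). \]
Let $\nm{addr}(b)$ be either of the formulas
\[ \nm{ok}(b)\until(\vx{end}_0\lor\vx{end}_1),\qquad\qquad \bigwedge_{k=1}^n\nxt^k\nm{ok}(b). \]
At the start of a block, both say that its address is $b$. Write $\sW$ for the word $\sU$ in the first case and $\sX^n$ in the second. All nesting words of $\nm{addr}(b)$ are then $\sqsubseteq\sW$. For a string $x$ of at least $3n$ bits, let $x^1,x^2,x^3$ be its first three groups of $n$ bits.

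\begin{lemma}\label{lem:read}
Let $\mu$ be one of $\sF\sU$, $\sF\sX^n$ and $\sF^{2n+1}$. In time polynomial in $n$ one can construct a graph $\mathcal H$ and a formula $\nm{read}(b)$, with all nesting words $\sqsubseteq\mu$, that have the following property. For every $R\subseteq\{0,1\}^n$, some infinite path of $\mathcal H$ satisfies $\nm{read}(b)$ exactly for $b\in R$.
\end{lemma}

\begin{proof}
In the first two cases take $\mathcal B(\{0,1\},n)$ and $\nm{read}(b)=\Diamond(\vx{cell}_{0,1}\land\nm{addr}(b))$. The path repeats forever a list of blocks of colour $0$, one for each address, with content $1$ exactly at the addresses in $R$.

In the third case take the complete graph, with loops, on $\{a_0,\ldots,a_n,\#\}$. Define words for strings and for sets of strings by
\[ \nm{key}(\varepsilon)=a_0,\qquad \nm{code}_0(\emptyset)=\varepsilon,\qquad \nm{code}_0(\{\varepsilon\})=a_0, \]
and, for $b\in\{0,1\}^{k-1}$ and $R\subseteq\{0,1\}^k$,
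\begin{gather*}
\nm{key}(b0)=\nm{key}(b)\,a_k,\qquad \nm{key}(b1)=a_k\,\nm{key}(b),\\
\nm{code}_k(R)=\nm{code}_{k-1}(R_0)\;a_k\;\nm{code}_{k-1}(R_1),
\end{gather*}
where $R_v=\{b: bv\in R\}$. The letter $a_k$ occurs exactly once in $\nm{code}_k(R)$. Hence $\nm{key}(bv)$ is a subsequence of $\nm{code}_k(R)$ iff $\nm{key}(b)$ is a subsequence of $\nm{code}_{k-1}(R_v)$. By induction, for $b\in\{0,1\}^n$, the word $\nm{key}(b)$ is a subsequence of the path $\nm{code}_n(R)\,\#^\omega$ iff $b\in R$.

Let $\lambda_1,\ldots,\lambda_{2n+1}$ be the formulas
\[ (b_n\Rightarrow a_n),\ \ldots,\ (b_1\Rightarrow a_1),\ a_0,\ (\neg b_1\Rightarrow a_1),\ \ldots,\ (\neg b_n\Rightarrow a_n), \]
and put $\nm{read}(b)=\Diamond(\lambda_1\land\Diamond(\lambda_2\land\cdots\land\Diamond\lambda_{2n+1})\cdots)$. This asks for weakly increasing positions satisfying the $\lambda_h$ in order. The implications with a false antecedent impose no constraint. The remaining formulas spell $\nm{key}(b)$, whose letters are distinct, so their positions must increase strictly. Thus $\nm{read}(b)$ says that $\nm{key}(b)$ is a subsequence of the path.
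\end{proof}

\begin{proposition}\label{prop:low2}
If (H1) holds, then $\MC(L,\Sigma)$ is $\PNEXP$-hard.
\end{proposition}

\begin{proof}
We use a standard normal form (cf.\ \cite{BFL}). Let $K\in\mathrm{NEXP}$. Given $q$, one can compute in time polynomial in $q$ numbers $n$ and $N\geq3n$, in unary, and a Boolean formula $\beta$ such that, for all $w\in\{0,1\}^q$,
\begin{equation}\label{eq:nexp}
w\in K\iff\exists R\subseteq\{0,1\}^n\ \forall z\in\{0,1\}^N\ \beta(w,\,z,\,z^1\in R,\,z^2\in R,\,z^3\in R).
\end{equation}
Indeed, the Cook--Levin construction gives a 3CNF formula $\Phi_w$ that is satisfiable iff $w\in K$, with variables indexed by $\{0,1\}^n$ for an $n$ that depends only on $q$. A circuit constructible in polynomial time decides, from $w$, three indices and three signs, whether they form a clause of $\Phi_w$. Let $z$ list the indices, the signs and values for the gates. Let $\beta$ say that if the gate values are correct and the output is $1$, then the clause is satisfied. This gives (\ref{eq:nexp}), and $N$ may be increased by adding unused bits.

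By (H1), $\sQ\mu\in L$ for one of the three choices of $\mu$ in Lemma~\ref{lem:read}, the same choice working for all $n$. In the corresponding environment $E(\mathcal H,N)$ put
\[ \nm{mem}(w)=\Some\bigl(\forall x.\,\beta(w,x,\nm{read}(x^1),\nm{read}(x^2),\nm{read}(x^3))\bigr), \]
where $w$ is a tuple of bits of another variable. Every path defines a set $R$ through $\nm{read}$, and by the lemma every set arises. So $\nm{mem}(w)$ holds iff $w\in K$.

Now take a deterministic polynomial time machine with an oracle $K\in\mathrm{NEXP}$, and an input. By padding the oracle language and adding dummy queries, we may assume that it asks exactly $q$ queries, all of length $q$, where $q$ is polynomial in the input length. The Cook--Levin construction gives a Boolean formula $\gamma(y)$ of polynomial size, in which $y$ consists of strings $w_1,\ldots,w_q$, bits $o_1,\ldots,o_q$ and auxiliary bits. The auxiliary bits can be chosen to satisfy $\gamma$ iff the machine, given the answers $o_j$, asks the queries $w_j$ and accepts. Take $N$ to be at least the length of $y$. The machine accepts with oracle $K$ iff the sentence
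\[ \exists y.\Bigl(\gamma(y)\land\bigwedge_{j=1}^q\bigl(o_j\Leftrightarrow\nm{mem}(w_j)\bigr)\Bigr) \]
holds. The two quantifiers are separated by $D_\emptyset$, so all nesting words of the sentence are $\sqsubseteq\sQ\mu$.
\end{proof}

\begin{proposition}\label{prop:low3}
If (H2) holds, then $\MC(L,\Sigma)$ is EXPSPACE-hard.
\end{proposition}

\begin{proof}
Fix a deterministic one-tape machine that decides a language in exponential space. Given an input, choose a polynomially bounded $n$ such that the computation fits on a circular tape with $2^n$ cells. View the configurations as maps $c_0,c_1,\ldots:\mathbb Z/2^n\mathbb Z\to\Omega$, where $\Omega$ consists of tape symbols, possibly marked with a control state. Let the halting configuration repeat forever. There is a fixed function $f$ with
\[ c_{j+1}(b)=f\bigl(c_j(b-1),c_j(b),c_j(b+1)\bigr). \]
We can construct in polynomial time Boolean formulas $\nm{init}_\delta(b)$, saying that $c_0(b)=\delta$, and $\nm{adj}(x)$, saying that $x^1=x^2-1$ and $x^3=x^2+1$ modulo $2^n$.

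Use the environment $E(\mathcal B(\Omega,n),3n)$. Let $\nm{rej}$ be the disjunction of the $\vx{cell}_{\kappa,\delta}$ for which $\delta$ carries the rejecting state, and define
\begin{align*}
\nm{at}_\kappa(b)&=\nm{addr}(b)\land\textstyle\bigvee_\delta\vx{cell}_{\kappa,\delta},\\
\nm{val}_\kappa(b,\delta)&=(\neg\nm{at}_\kappa(b))\until(\nm{at}_\kappa(b)\land\vx{cell}_{\kappa,\delta}).
\end{align*}
The latter says that the next block with colour $\kappa$ and address $b$ exists and has content $\delta$. Let $\nm{step}(x)$ be the conjunction, over all $\kappa,\delta_1,\delta_2,\delta_3$, of
\[ \Bigl(\vx{row}_\kappa\land\nm{adj}(x)\land\bigwedge_{h=1}^3\nm{val}_\kappa(x^h,\delta_h)\Bigr)\Rightarrow\nm{val}_{1-\kappa}\bigl(x^2,f(\delta_1,\delta_2,\delta_3)\bigr). \]
Let $\psi$ be
\[ \vx{row}_0\ \land\ \Box\Diamond\vx{row}_0\ \land\ \Box\neg\nm{rej}\ \land\
\Bigl(\forall x.\bigwedge_\delta\bigl(\nm{init}_\delta(x^2)\Rightarrow\nm{val}_0(x^2,\delta)\bigr)\Bigr)\ \land\ \forall x.\Box\,\nm{step}(x). \]
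We claim that $\Some(\psi)$ holds iff the machine accepts.

If it accepts, take the path that for $j=0,1,\ldots$ visits $\vx{row}_{j\bmod2}$ and then lists $c_j$, with one block for each address. At the $j$th row vertex, the formulas $\nm{val}$ for the current colour describe $c_j$, and those for the other colour describe $c_{j+1}$. So this path satisfies $\psi$.

Conversely, let a path satisfy $\psi$. It visits row vertices at infinitely many positions $0=p_0<p_1<\cdots$, and the graph forces their colours to alternate. We show that $\nm{val}_{j\bmod2}(b,c_j(b))$ holds at $p_j$ for all $b$. For $j=0$ this is the fourth conjunct of $\psi$. If it holds for $j$, the last conjunct gives $\nm{val}_{(j+1)\bmod2}(b,c_{j+1}(b))$ at $p_j$ for all $b$. No block of that colour lies between $p_j$ and $p_{j+1}$, so the same formula holds at $p_{j+1}$. Thus every symbol of every configuration is the content of some block. By $\Box\neg\nm{rej}$ the machine never rejects, so it accepts.

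All nesting words of $\Some(\psi)$ are $\sqsubseteq\sQ\sF\sU\sW$. This includes the word $\sF\sF$ of the second conjunct. If the last conjunct is written equivalently as $\Box\forall x.\nm{step}(x)$, they are all $\sqsubseteq\sF\sQ\sU\sW$. The two choices of $\sW$ now cover the four alternatives in (H2).
\end{proof}

Propositions~\ref{prop:pspace}, \ref{prop:pnexp}, \ref{prop:low1}, \ref{prop:low2} and~\ref{prop:low3}, with the EXPSPACE upper bound quoted above, prove Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Only the lower bounds remain. Use the same environments, with $\mathcal H$ having at least two vertices, and fix a vertex $a$. Replace each quantifier on a variable $x$ by a block of quantifiers on $x_1,\ldots,x_N$, and redefine
\[ x[k]=\neg D_\emptyset\neg(\lid{e}{x_k}\land a). \]
Every vertex is initial and $\Sigma(E)\neq\emptyset$, so the system has runs and the block ranges over all strings of $N$ bits. The meaning of $\Some$ is unchanged, because transitions on $\Lambda$ ignore the actions. Hence the reductions of Propositions~\ref{prop:low2} and~\ref{prop:low3} remain correct, and their formulas stay in $\ESL[L]$ by the closure assumption. For PSPACE-hardness, translate $\mathcal Q_1b_1\ldots\mathcal Q_Nb_N\,\beta$ to $\mathcal Q_1x_1\ldots\mathcal Q_Nx_N.\,\beta(x[1],\ldots,x[N])$, whose nesting words lie in $\sQ^*\subseteq L$.
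\end{proof}

\section{Conclusions}

The closest earlier results are those of Huang and van der Meyden \cite{HvdMsr,HvdMkr,HvdMtocl}. Their full logic falls under case (c) of Theorem~\ref{thm:main}, and their two PSPACE fragments are contained in $\ESL[P_0]$, which falls under case (a). As they point out, the quantifier of $\ESL$ is related to the binders of hybrid logic, for which model checking was studied by Franceschet and de Rijke \cite{FdR}. Kernberger and Lange \cite{KL} treat hybrid extensions of branching time logics up to CTL$^*$ over Kripke structures. They distinguish between applying hybrid operators to state formulas and to path formulas. Patterns refine that distinction for the quantifier, by recording the temporal operators both above and below it.

For propositional linear time logic, the effect of the choice of operators was studied by Sistla and Clarke \cite{SC}, and that of nesting depth by Demri and Schnoebelen \cite{DS}. The use of monotonicity of $\Diamond$ and of ultimately periodic paths in Lemma~\ref{lem:lasso} goes back to \cite{SC}. Lists of first occurrences underlie the characteristic patterns of Ku\v cera and Strej\v cek \cite{KS}. Our upper bounds add estimates of how much of this information a single path can carry when there are exponentially many instances but only polynomially many states.

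Demri, Lazi\'c and Nowak \cite{DLN} show that linear time logic with the freeze quantifier, over a finite domain with equality and at least two elements, is EXPSPACE-complete. They also note NEXP-hardness when until is replaced by eventually. Holding an address in rigid variables, as in Proposition~\ref{prop:low3}, is a familiar device that they too use. In their setting one position can carry a whole address. In an explicit environment the address must be spread over many positions, and reading it accounts for the final $\sU$ or $\sX^*$ in (H2).

The intermediate case resembles, one exponential higher, the $\mathrm P^{\mathrm{NP}}$-completeness of model checking CTL$^+$ and FCTL \cite{LMS}. He, Mittelmann, Murano and Thielscher \cite{HMMT} recently obtained $\PNEXP$-completeness for ATL and ATL$^*$ with uniform memoryless strategies on succinctly represented systems. In our case the environment is explicit, and the exponential object being guessed is a path.

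Theorem~\ref{thm:main} concerns combined complexity, for a language with future operators only. We have not classified the patterns over a fixed environment, or in the presence of past operators. Both are natural questions for further work.

\end{document}
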